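# A Short Proof of Quantum Advantage for Matched Filtering of Classical Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Danielson and Kannan showed that scoring a matched-filter template against a random $n$-mode waveform can take $\Omega(3^n/\epsilon^2)$ shots without entanglement, while two-mode squeezed probes remove the dependence on $n$. Their lower bound is imported from a long argument of Oh *et al.* We give a short, self-contained proof of the full separation. After one entanglement-free shot, the posterior characteristic function of the displacement is, up to an explicit Gaussian factor and a rescaling, the characteristic function of a quantum state. This identity only has to be checked on coherent states, where it is a Gaussian integral. The lower bound then follows from the fact that a state has purity at most one, together with the volume of a ball. The same argument gives the optimal exponent, with base $2.06e\approx5.6$ in place of $3$.

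## I. Introduction

Searches for weak classical signals often record data first and compare them with candidate waveforms later. A sensor that serves such a search must retain information about many noncommuting quadratures at once, because it does not yet know which of them will matter. Ref. [1] formulates this as a problem of Quantum Signal Learning (QSL). Its strongest separation, Theorem 2 there, is the only one that holds against every entanglement-free strategy, and it is the theorem we reprove.

The difficulty is the lower bound. It must cover adaptive protocols, non-Gaussian probes of unlimited energy, and arbitrary measurements. Ref. [1] obtains it by citing Oh *et al.* [2]. Their proof takes about eight supplementary pages and turns on an inequality for a Gaussian average of ratios of phase-space integrals. A shorter derivation was later given within a general theory of phase-space inference [3].

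We show that the ratio can be identified exactly, after which there is almost nothing to estimate. Send the probe and the observed measurement operator into a balanced beamsplitter, discard one output, and attenuate the other. The resulting state encodes what the shot has revealed about the displacement. Its purity is at most one, so the shot is informative about only a bounded volume of templates. The admissible templates fill an exponentially larger volume.

Beyond elementary probability, the proof uses two textbook facts about coherent states and displacement operators. It needs no overlap inequality, no Fourier expansion of the channel, no information divergence, and no tail bound for the hidden template.

## II. Matched Filtering as Quantum Signal Learning

Following Ref. [1], consider the waveform

$$F(t)=\sum_{k=1}^n\sqrt{\omega_k}\,\big(A_k\cos\omega_kt+B_k\sin\omega_kt\big),$$

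with each frequency resonant with one sensor mode. One interrogation displaces mode $k$ by $\alpha_k=\pi(B_k-iA_k)/\sqrt2$. This map is a linear bijection, so a prior on the coefficients is the same thing as a law $P$ on $\mathbb C^n$. Each shot draws a fresh $\alpha\sim P$ and applies the displacement $\hat D(\alpha)$. Write

$$e_\beta(\alpha)=\exp(\alpha^\dagger\beta-\beta^\dagger\alpha),\qquad \chi_P(\beta)=\mathbb E_{\alpha\sim P}\,e_\beta(\alpha).$$

The Fourier score of a template $w$ is $\mathbb E\,e^{it\,\mathrm{Re}(\alpha^\dagger w)}=\chi_P(itw/2)$. We therefore refer to the point $\beta$ itself as a template, and to $\chi_P(\beta)$ as its score.

**Definition 1 (Entanglement-free protocol [2]).** In each of $N$ rounds, the protocol prepares an $n$-mode state, sends it through the channel, and measures the output with a POVM. It keeps only the classical outcome. The state and the POVM are arbitrary, and may depend on earlier outcomes and on private randomness. After the last round, the protocol receives a template and outputs an estimate of its score.

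The $n$ probe modes may be entangled with one another. Only entanglement with a quantum memory is excluded.

## III. Quantum Advantage from Purity

**Theorem 1 (Worst-case advantage for matched filtering, informal).** *For templates with $|\beta|^2\le1.03n$, there is a family of priors on which every entanglement-free protocol needs $\Omega(3^n/\epsilon^2)$ shots to estimate one score to accuracy $\epsilon$. Bell measurements with squeezing $r=\frac12\log n$ estimate any $M$ scores with $O(\epsilon^{-2}\log M)$ shots.*

Appendix C contains the formal statement and the complete proof. The hard priors are a broad Gaussian carrying a faint fringe of unknown frequency $\gamma$. The argument has three steps.

1. Under the plain Gaussian prior, let $m(\gamma)$ be the posterior mean of $e_\gamma(\alpha)$ after one shot. There is a state $\tau$ for which $m(\gamma)$ is essentially $\mathrm{tr}[\tau\hat D(\sqrt2\gamma)]$.
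2. Since $\mathrm{tr}\,\tau^2\le1$, the integral of $|m|^2$ over the admissible templates is at most about $(\pi/2)^n$.
3. To detect a fringe at $\gamma$, the values $|m(\gamma)|^2$ must add up to $\Omega(\epsilon^{-2})$ over the $N$ rounds.

The ball $|\gamma|^2\le\kappa n$ has volume about $(\pi e\kappa)^n$, so $N$ must be about $(2e\kappa)^n/\epsilon^2$. This count loses nothing in the exponent.

**Theorem 2 (Optimal exponent).** *Fix $\kappa>0$ and $0<\epsilon\le0.24$. Let $N_n$ be the least number of shots with which an entanglement-free protocol estimates $\chi_P(\beta)$ to accuracy $\epsilon$ with probability at least $2/3$, for every law $P$ and every $|\beta|^2\le\kappa n$. Then*

$$\lim_{n\to\infty}N_n^{1/n}=\begin{cases}e^{2\kappa},&\kappa\le1/2,\\ 2e\kappa,&\kappa\ge1/2.\end{cases}$$

Theorem 2 is proved in Appendix D. Appendix E gives a brief proof of the other exponential separation in Ref. [1], between squeezed and coherent probes. Neither appendix is needed for Theorem 1.

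## IV. Discussion

The advantage in matched filtering comes down to a comparison of two volumes. One is the volume of admissible templates. The other is the volume that a single unentangled shot can resolve, which purity limits regardless of the probe energy.

As in Refs. [1, 2], our lower bound assumes that each channel output is measured before the next use. We do not treat protocols that pass one probe through the channel repeatedly. We also leave open the subexponential factors in Theorem 2.

---

# Supplementary Information

## Appendix A: Related Work

**Displacement-channel learning.** The closest work is that of Oh *et al.* [2], who proved $N\ge0.01\,\epsilon^{-2}(1+1.98\kappa)^n$ for $n\ge8$. Ref. [1] uses the case $\kappa=1.03$. We take from Ref. [2] the hard family, the test in which the template is revealed last, and the Bell estimator. We also take the device of averaging over the sign of the fringe, which appears for Pauli channels in Ref. [4]. Lemmas 1 and 2 below replace the technical core of Ref. [2], its Lemma S1, together with its Gaussian choice of hidden template.

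**Later treatments.** Kannan *et al.* [3, Theorem E.12] give the simplest earlier proof that we know of. They rederive the bound of Ref. [2] through their theory of accessible feature information, starting from the Fourier representation of the channel. Park and Oh [5] extend the separation to stationary signals. They describe the one-shot response as a conditional characteristic function, as we do, and control it with a displacement-overlap bound. Related lower bounds for channels with limited parallel access appear in Ref. [6].

**Phase-space ingredients.** The overlap of one state with displaced copies of another is known to be the Wigner function of a beamsplitter output [7]. Posteriors for Gaussian random displacements were expressed through Wigner functions in Ref. [8]. The filter $\lambda^{\hat n}$ is noiseless attenuation [9]. For a flat prior, Lemma 2 corresponds to the $L^4$ case of Lieb's bound on ambiguity functions [10]. Bounding a sum of squared Pauli expectations by purity is the standard step in qubit lower bounds [11]. Our contribution is the identity in Lemma 1, which makes that step available for a normalizable prior and unbounded energy.

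## Appendix B: Preliminaries

Let $\hat n$ be the total photon number of $n$ modes, and let $|z\rangle=\hat D(z)|0\rangle$ for $z\in\mathbb C^n$. For $0<\lambda<1$,

$$|\langle w|\hat D(\alpha)|z\rangle|^2=e^{-|\alpha+z-w|^2},\qquad \langle z|\hat D(\eta)|z\rangle=e^{-|\eta|^2/2}e_\eta(z),\qquad \lambda^{\hat n}|z\rangle=e^{-(1-\lambda^2)|z|^2/2}|\lambda z\rangle.\tag{B1}$$

The complex Gaussian $\mathcal N_{\mathbb C}(0,v)$ has density $(\pi v)^{-n}e^{-|\alpha|^2/v}$ and characteristic function $e^{-v|\beta|^2}$. The ball of radius $R$ in $\mathbb C^n$ has volume $\pi^nR^{2n}/n!$. We use two standard facts [12].

**Fact 1.** *Linear combinations of the projectors $|z\rangle\langle z|$ are dense in the trace class.*

By Hahn–Banach, this is the familiar statement that a bounded operator $T$ with $\langle z|T|z\rangle=0$ for all $z$ is zero.

**Fact 2 (Plancherel).** *For a positive trace-class operator $\tau$,*

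$$\int d^{2n}\eta\,\big|\mathrm{tr}[\tau\hat D(\eta)]\big|^2=\pi^n\,\mathrm{tr}\,\tau^2\le\pi^n(\mathrm{tr}\,\tau)^2 .$$

Measurement outcomes take values in standard Borel spaces, and adaptive choices are measurable.

## Appendix C: Quantum Advantage for Matched Filtering

**Definition 2 (Hard family [1, 2]).** For $\sigma>0$, $0<\epsilon_0\le1/4$ and $\gamma\in\mathbb C^n$, put $s=2\sigma^2$ and

$$P_\gamma(\alpha)=(s/\pi)^ne^{-s|\alpha|^2}\big(1+4\epsilon_0\sin\theta_\gamma(\alpha)\big),\qquad\theta_\gamma(\alpha)=2\,\mathrm{Im}(\gamma^\dagger\alpha).$$

The sine is odd in $\alpha$, so $P_\gamma$ is a probability density. Note that $P_0=\mathcal N_{\mathbb C}(0,1/s)$ and $e_\gamma=e^{-i\theta_\gamma}$.

**Theorem 3 (Formal version of Theorem 1).** *Let $n\ge1$, $0<\epsilon\le0.24$, $\epsilon_0=\epsilon/0.98$ and $0<\sigma\le1/4$.*

1. *Suppose that, for all $\gamma,\beta$ with $|\gamma|^2,|\beta|^2\le1.03n$, an entanglement-free protocol run on $P_\gamma$ estimates $\chi_{P_\gamma}(\beta)$ to accuracy $\epsilon$ with probability at least $2/3$. Then*
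$$N\ge\frac{3^n}{200\,\epsilon^2}.$$
2. *For any law $P$, any $\delta\in(0,1)$, and any $M$ templates with $|\beta_j|^2\le1.03n$, Bell measurements with squeezing $r$ estimate all $M$ scores to accuracy $\epsilon$ with probability at least $1-\delta$, provided*
$$N\ge4\,\epsilon^{-2}\exp\!\big(2.06\,e^{-2r}n\big)\log(4M/\delta).$$

The formal statement in Ref. [1] does not specify $\sigma$ and $\epsilon_0$, which it inherits from Ref. [2]. Some choice is necessary, since the task is trivial when $\epsilon_0=0$ or $\sigma\to\infty$. We use the same $\epsilon_0$ as Ref. [2].

### C.1 The posterior is a quantum state

Fix $0<s<1$ and set

$$\lambda=\sqrt{\frac{1-s}{1+s}},\qquad\mu=\sqrt{\frac2{1-s^2}}.$$

For a probe $\rho$ and a measurement operator $\Pi$, define

$$h(\gamma)=\int d^{2n}\alpha\,P_0(\alpha)\,e_\gamma(\alpha)\,\mathrm{tr}\big[\Pi\,\hat D(\alpha)\rho\hat D(\alpha)^\dagger\big].$$

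Under $P_0$, the outcome $\Pi$ has probability $h(0)$. By Bayes' rule, the posterior characteristic function of $\alpha$ is $h(\gamma)/h(0)$. Let $V$ be the balanced beamsplitter on two $n$-mode registers,

$$V|z\rangle|w\rangle=\Big|\frac{w-z}{\sqrt2}\Big\rangle\Big|\frac{w+z}{\sqrt2}\Big\rangle .$$

**Lemma 1 (Posterior identity).** *For positive trace-class $\rho$ and $\Pi$, the positive operator*

$$\tau=\Big(\frac s{1+s}\Big)^n\lambda^{\hat n}\,\mathrm{tr}_2\big[V(\rho\otimes\Pi)V^\dagger\big]\,\lambda^{\hat n}$$

*satisfies, for every $\gamma\in\mathbb C^n$,*

$$h(\gamma)=e^{s\mu^2|\gamma|^2/2}\;\mathrm{tr}\big[\tau\hat D(\mu\gamma)\big].\tag{C1}$$

*Proof.* Both sides are bilinear in $(\rho,\Pi)$. Both are continuous in trace norm, because $\hat D$, $V$ and $\lambda^{\hat n}$ are contractions. By Fact 1, it suffices to take $\rho=|z\rangle\langle z|$ and $\Pi=|w\rangle\langle w|$. Put $d=w-z$.

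On the left, the trace inside the integral equals $e^{-|\alpha-d|^2}$. Completing the square gives

$$h(\gamma)=\Big(\frac s{1+s}\Big)^ne^{-s|d|^2/(1+s)}\;e_\gamma\Big(\frac d{1+s}\Big)\;e^{-|\gamma|^2/(1+s)} .$$

On the right, the partial trace is the coherent state with amplitude $d/\sqrt2$, so (B1) gives

$$\mathrm{tr}\big[\tau\hat D(\mu\gamma)\big]=\Big(\frac s{1+s}\Big)^ne^{-(1-\lambda^2)|d|^2/2}\;e_\gamma\Big(\frac{\lambda\mu\,d}{\sqrt2}\Big)\;e^{-\mu^2|\gamma|^2/2}.$$

The two sides of (C1) now agree factor by factor, since

$$\frac{1-\lambda^2}2=\frac s{1+s},\qquad\frac{\lambda\mu}{\sqrt2}=\frac1{1+s},\qquad\frac{(1-s)\mu^2}2=\frac1{1+s}.\qquad\square$$

**Lemma 2 (One shot resolves a bounded volume).** *Draw $\alpha\sim P_0$, apply $\hat D(\alpha)$ to any state $\rho$, and measure any POVM. Let $Y$ be the outcome and let $m(\gamma)=\mathbb E[e_\gamma(\alpha)\mid Y]$. Then for every $R>0$,*

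$$\int_{|\gamma|\le R}d^{2n}\gamma\;\mathbb E|m(\gamma)|^2\le C,\qquad C:=\pi^n\mu^{-2n}e^{s\mu^2R^2}.$$

*Proof.* Let $\Pi\ge0$ be trace class. Lemma 1 gives $h(0)=\mathrm{tr}\,\tau$. Substituting $\eta=\mu\gamma$ in Fact 2, we obtain

$$\int_{|\gamma|\le R}d^{2n}\gamma\,|h(\gamma)|^2\le e^{s\mu^2R^2}\mu^{-2n}\pi^n(\mathrm{tr}\,\tau)^2=C\,h(0)^2.\tag{C2}$$

Two routine limits finish the proof. First, (C2) holds for every $0\le\Pi\le I$. To see this, apply it to $\Pi^{1/2}J_k\Pi^{1/2}$, where $J_k$ projects onto at most $k$ photons, and let $k\to\infty$ by dominated convergence. Since $m=h/h(0)$ on each outcome of positive probability, this proves the lemma for finite POVMs.

Second, coarse-grain a general POVM along an increasing sequence of finite partitions that generates its outcome $\sigma$-algebra. The resulting conditional expectations are bounded by $1$ and converge to $m(\gamma)$ by martingale convergence. The bound therefore passes to the limit. $\square$

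### C.2 From one shot to many

**Proposition 1.** *Let $0<s<1$, $R^2\ge2s$, $0<\epsilon\le0.24$ and $\epsilon_0=\epsilon/0.98$. Suppose an entanglement-free protocol estimates $\chi_{P_\gamma}(\beta)$ to accuracy $\epsilon$ with probability at least $2/3$ whenever $|\gamma|,|\beta|\le R$. Then*

$$N\ge\frac{0.01}{\epsilon^2}\,\frac{(\mu^2R^2)^n}{n!}\,e^{-s\mu^2R^2}.\tag{C3}$$

*Proof.* Let $Q_\gamma$ be the law of the transcript, including all private randomness, when the signal is $P_\gamma$. Write $\mathbb E_0$ for expectation when the signal is $P_0$. Fix $\gamma$ in the shell $R^2/2\le|\gamma|^2\le R^2$.

*The score separates the hypotheses.* Since $\sin\theta_\gamma\cos\theta_\gamma$ is odd in $\alpha$,

$$|\chi_{P_{\pm\gamma}}(\gamma)-\chi_{P_0}(\gamma)|=4\epsilon_0\,\mathbb E_0\sin^2\theta_\gamma=2\epsilon_0\big(1-e^{-4|\gamma|^2/s}\big)\ge2\epsilon_0(1-e^{-4})>2\epsilon .$$

Let $A$ be the event that the estimate for the template $\gamma$ lies within $\epsilon$ of $\chi_{P_0}(\gamma)$. Then $Q_0(A)\ge2/3$ and $Q_{\pm\gamma}(A)\le1/3$.

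*The transcript changes slowly.* Let $\alpha_t$ be the displacement in round $t$, and let $H_t$ be the transcript through that round. Put

$$m_t(\gamma)=\mathbb E_0[e_\gamma(\alpha_t)\mid H_t],\qquad x_t=4\epsilon_0\,\mathbb E_0[\sin\theta_\gamma(\alpha_t)\mid H_t].$$

Then $|x_t|\le4\epsilon_0|m_t(\gamma)|\le1$. Given $H_{t-1}$, the probe and the POVM are fixed, and $\alpha_t$ is a fresh draw. By Bayes' rule, the next outcome has likelihood ratio $1\pm x_t$ under $P_{\pm\gamma}$ relative to $P_0$. Hence $dQ_{\pm\gamma}/dQ_0=\prod_t(1\pm x_t)$. The arithmetic–geometric mean inequality gives

$$\frac12\prod_t(1+x_t)+\frac12\prod_t(1-x_t)\ge\prod_t\sqrt{1-x_t^2}\ge\prod_t(1-x_t^2)\ge1-\sum_tx_t^2 .$$

Integrating over $A$ against $Q_0$ yields $\frac13\ge\frac23-\sum_t\mathbb E_0x_t^2$. Therefore

$$\frac13\le16\,\epsilon_0^2\sum_{t=1}^N\mathbb E_0|m_t(\gamma)|^2.\tag{C4}$$

*Compare volumes.* Integrate (C4) over the shell, which has at least half the volume of the ball. The law $Q_0$ does not depend on $\gamma$. Lemma 2, applied conditionally on $H_{t-1}$, therefore bounds the integral of each summand by $C$. This gives

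$$\frac16\cdot\frac{\pi^nR^{2n}}{n!}\le16\,\epsilon_0^2\,N\,C .$$

Since $0.98^2/96>0.01$, (C3) follows. $\square$

### C.3 Proof of Theorem 3

*Part 1.* Apply Proposition 1 with $R^2=1.03n$ and $s=2\sigma^2\le1/8$. Then $\mu^2R^2\ge2.06n$ and $s\mu^2R^2\le0.262n$. Also $n^n/n!\ge2^{n-1}$, because consecutive terms have ratio $(1+1/n)^n\ge2$. Hence

$$N\ge\frac{(4.12\,e^{-0.262})^n}{200\,\epsilon^2}\ge\frac{3^n}{200\,\epsilon^2}.$$

*Part 2.* Pair each probe mode with an idler in a two-mode squeezed vacuum, and measure the commuting quadratures $(\hat x-\hat x_{\rm idler})/\sqrt2$ and $(\hat p+\hat p_{\rm idler})/\sqrt2$. In this state they are independent centered Gaussians of variance $e^{-2r}/2$. The signal shifts them by $\mathrm{Re}\,\alpha_k$ and $\mathrm{Im}\,\alpha_k$. Each shot thus returns $\zeta=\alpha+Z$, where $Z\sim\mathcal N_{\mathbb C}(0,e^{-2r})$ is independent of $\alpha$.

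The variable $\exp(e^{-2r}|\beta|^2)\,e_\beta(\zeta)$ has mean $\chi_P(\beta)$ and modulus at most $L=\exp(1.03\,e^{-2r}n)$. Apply Hoeffding's inequality to its real and imaginary parts, each at accuracy $\epsilon/\sqrt2$. The sample mean then errs by more than $\epsilon$ with probability at most $4\exp(-N\epsilon^2/4L^2)$. A union bound over the $M$ templates completes the proof. For $r=\frac12\log n$, the factor $L^2=e^{2.06}$ is independent of $n$. $\square$

## Appendix D: The Optimal Exponent

We prove Theorem 2. Throughout, $R^2=\kappa n$.

### D.1 Lower bound

For $1\le k\le n$, restrict $\gamma$ to the first $k$ coordinates. Then (C1) involves only the marginal of $\tau$ on $k$ modes. Fact 2 and the volume count apply in $\mathbb C^k$, so (C3) holds with $k$ in place of $n$. A protocol that works for every law works for every $s$. Letting $s\to0$ gives

$$N_n\ge\frac{0.01}{\epsilon^2}\max_{1\le k\le n}\frac{(2\kappa n)^k}{k!}.$$

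Take $k=\min\{n,\lfloor2\kappa n\rfloor\}$ and apply Stirling's formula.

### D.2 Upper bound

We use randomized Gaussian measurements, in the spirit of continuous-variable classical shadows [13]. Let $|\phi\rangle$ be a product of $n$ single-mode squeezed vacua, so that

$$f(z):=|\langle\phi|\hat D(z)|\phi\rangle|^2=\exp\!\big(-e^{2r}|\mathrm{Re}\,z|^2-e^{-2r}|\mathrm{Im}\,z|^2\big).$$

In each round, pass $|\phi\rangle$ through a fresh Haar-random interferometer $U\in\mathrm U(n)$ to obtain the probe $|\phi_U\rangle$. Measure the POVM $\pi^{-n}\hat D(\zeta)|\phi_U\rangle\langle\phi_U|\hat D(\zeta)^\dagger$. The outcome is $\zeta=\alpha+Z$, where $Z$ has density $\pi^{-n}f(U^\dagger z)$ and characteristic function $f(U^\dagger\beta)$.

Let $g(|\beta|)=\mathbb E_Uf(U^\dagger\beta)^2$, which is a nonincreasing function of $|\beta|$. The estimator $f(U^\dagger\beta)\,e_\beta(\zeta)/g(|\beta|)$ has mean $\chi_P(\beta)$ and second absolute moment $1/g(|\beta|)$. Chebyshev's inequality gives

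$$N_n\le\big\lceil3/(\epsilon^2g(R))\big\rceil .$$

For $\kappa\le1/2$, take $r=0$, so that $g(R)=e^{-2\kappa n}$.

For $\kappa\ge1/2$, fix $\kappa'>\kappa$ and choose $\cosh2r=\kappa+\kappa'$. Let $G$ be the Gaussian vector with density $(2/\pi)^nf^2$. By the law of large numbers, $|G|^2/n$ tends in probability to $\frac12\cosh2r$, which lies in $(\kappa,\kappa')$. The vector $UG$ has density $(2/\pi)^ng(|\cdot|)$. Hence, for large $n$,

$$\frac12\le\Pr\big[\kappa n\le|G|^2\le\kappa'n\big]\le\Big(\frac2\pi\Big)^ng(R)\,\frac{(\pi\kappa'n)^n}{n!}\le g(R)\,(2e\kappa')^n .$$

Letting $\kappa'\downarrow\kappa$ completes the proof. $\square$

## Appendix E: Advantage without Entanglement

Theorem 4 of Ref. [1] concerns one mode displaced by $e^{-iX\hat p}$, where $X=n^{-1/2}\sum_{j=1}^nz_j$. The signs $z_j=\pm1$ are either uniform (hypothesis $0$) or uniform subject to $\prod_jz_j=1$ (hypothesis $1$). The lower bound there uses a Hilbert–Schmidt computation and a rank bound. Cauchy's estimate can replace both.

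**Proposition 2 ([1]).** *A protocol that probes only with coherent states needs $\Omega((e/2)^{n/2}/\sqrt n)$ shots to decide correctly with probability $2/3$. This holds for any energy, adaptivity, quantum memory and measurements. A squeezed probe with $r=\frac12\log n$ achieves error $\delta$ with $O(\log(1/\delta))$ shots.*

*Proof.* Let $\Phi(u)=e^{-iu\hat p}|0\rangle\langle0|e^{iu\hat p}$, and let $\rho_b$ be the mean of $\Phi(X)$ under hypothesis $b$. A coherent probe returns a known displacement of $\rho_b$, so the whole protocol can be simulated from $\rho_b^{\otimes N}$. Success therefore requires $N\|\rho_1-\rho_0\|_1\ge2/3$.

We have $\rho_1-\rho_0=\mathbb E[z_1\cdots z_n\Phi(X)]$, with uniform signs. Averaging over one sign takes a central difference, which is $n^{-1/2}$ times an average of the derivative. Thus

$$\|\rho_1-\rho_0\|_1\le n^{-n/2}\sup_{x\in\mathbb R}\|\Phi^{(n)}(x)\|_1 .$$

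The function $\Phi$ is entire with values in the trace class, and $\|\Phi(x+iy)\|_1=\|e^{y\hat p}|0\rangle\|\,\|e^{-y\hat p}|0\rangle\|=e^{y^2}$. Cauchy's estimate on circles of radius $\sqrt{n/2}$ gives

$$\|\rho_1-\rho_0\|_1\le\frac{n!\,(2e)^{n/2}}{n^n}\le e\sqrt n\,(2/e)^{n/2},$$

which proves the lower bound.

For the upper bound we use the test of Ref. [1]. Squeezed homodyne detection returns $Y=X+Z$ with $Z\sim\mathcal N(0,1/(2n))$. The bounded statistic $\cos\big(\frac\pi2(\sqrt nY-n)\big)$ has conditional mean $e^{-\pi^2/16}\prod_jz_j$ given the signs. Its mean is therefore $0$ under hypothesis $0$ and $e^{-\pi^2/16}$ under hypothesis $1$. Hoeffding's inequality completes the proof. $\square$
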